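# Sharp minimax rates for growing coefficients in sparse high dimensional clipped generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha and Pati (2021) introduced clipped generalized linear models (GLMs) to obtain the $\ell_1$ posterior contraction rate $s\sqrt{\log d/n}$ with no restriction on the size of an $s$-sparse coefficient vector. We determine how far such a statement can go in their six non-Gaussian examples, which include logistic and clipped Poisson regression. Let the coefficients have Euclidean norm at most $R\ge1$, and let the covariates lie in $[-1,1]$ and be chosen non-adaptively. The smallest worst-case $\ell_1$ error over all designs, estimators and 1-Lipschitz clipping functions is of order $s\sqrt{\{R+\min(R,s)\log(ed/s)\}/n}$. With the original clipping functions, a term $R\sqrt{s/n}$ must be added. Each statement holds when its rate is below a small multiple of $\sqrt s$, and the designs attaining the rates are random and depend on $(s,R)$. The optimal order is reached by a staircase clipping function tuned to $R$, and no fixed clipping function reaches it for all $R$. With one fixed staircase, uniform covariates, $d>n$ and a sample size larger by logarithmic factors, a spike-and-Laplace posterior adapts to $s$ and $R$ up to logarithmic factors.

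## 1 Introduction

A generalized linear model relates a response from an exponential family to a linear function of covariates. When the number of covariates $d$ exceeds the sample size $n$, one usually assumes that at most $s$ coefficients are non-zero. In the Gaussian linear model with a suitable design, spike-and-Laplace posteriors then contract in $\ell_1$ at the rate $s\sqrt{\log d/n}$, however large those coefficients are (Castillo et al., 2015).

For other families, the available sufficient conditions involve the true coefficient vector $\beta^*$, through its size or through the Fisher information at $\beta^*$; see Jiang (2007), Atchadé (2017), Jeong and Ghosal (2021), Lee et al. (2025) and Li and Lu (2026). Guha and Pati (2021) proposed to remove this dependence by passing the linear predictor through a Lipschitz *clipping function*, which keeps the variance of the response bounded. Under compatibility assumptions, they state the Gaussian rate with no growth condition on $\beta^*$. Their framework leaves the clipping function free. This raises the question of what the best clipping function, paired with the best design, can achieve.

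In this article, we answer that question for the six non-Gaussian families for which they give a clipping function. The compatibility assumptions cannot hold in these families, and we show that no other design, prior or clipping function restores the conclusion. Let $\|\beta^*\|_2\le R$ and $L=\log(ed/s)$, and consider non-adaptive designs with entries in $[-1,1]$. The optimal $\ell_1$ error has the following order, whenever that order is below a small multiple of $\sqrt s$.

| | $1\le R\le s$ | $R>s$ |
|---|---|---|
| Clipping functions of Guha and Pati | $s\sqrt{RL/n}$ | $\sqrt{(s^3L+sR^2)/n}$ |
| Best 1-Lipschitz clipping function | $s\sqrt{RL/n}$ | $\sqrt{(s^3L+s^2R)/n}$ |

The cost of locating the support grows like $\sqrt R$ until $R=s$ and then stops growing. The original clipping functions are optimal up to that point. For much larger $R$, they lose a factor $\sqrt{R/s}$ to a clipping function shaped like a staircase.

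The closest work concerns binary responses with Gaussian covariates. Hsu and Mazumdar (2024) determined how the sample size needed to estimate the direction of $\beta^*$ depends on $R$. Chardon et al. (2024) analysed maximum likelihood, and Matsumoto and Mazumdar (2025) treated sparse directions. Chen and Mazumdar (2026) proved a lower bound of order $\sqrt{R^3/n}$ for estimating the norm in logistic regression and gave a minimax optimal estimator. These results fix the law of the design and the link. Our main lower bound holds for all bounded designs and all clipping functions at once. Our upper bound shows that the exponent $3/2$ comes from the Gaussian design. For logistic regression with $d=s$, a suitable design gives Euclidean error of order $\sqrt{(R^2+dR)/n}$ once this quantity is small.

Several ideas that we use have precedents. The conflict between the range of a scalar parameter and the information in a fixed threshold is familiar in one-bit estimation (Ribeiro and Giannakis, 2006; Kipnis and Duchi, 2022). In one-bit compressed sensing, sparse measurement vectors have been used to find the support (Gopi et al., 2013), and non-zero thresholds to find the norm (Knudson et al., 2016). The staircase builds such thresholds into the link. Estimation over a net with a local entropy bound goes back to Le Cam (1973).

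Section 2 describes the models and the staircase, and Section 3 recalls the prior. Section 4 gives our assumptions and explains why the compatibility assumptions fail. Section 5 states the lower bounds, the matching upper bounds and the posterior contraction result. Appendices A–C contain the proofs, and Appendix D contains the auxiliary lemmas.

### 1.1 Notations

Throughout, $d\ge2$, $1\le s\le d$, $R\ge1$ and $L=\log(ed/s)$. We write $\|\beta\|_0$ for the number of non-zero entries of $\beta$, and $\psi(y)=\min(y^2,y)$ for $y\ge0$. Kullback–Leibler divergence is denoted by $\mathcal D$. The positive constants $c,C$ may change from line to line and never depend on $n,d,s,R$ or $\beta^*$. We write $y\asymp y'$ if $cy\le y'\le Cy$.

## 2 Construction of the models

Consider a one-parameter exponential family with densities proportional to $\exp\{\theta T(y)-A(\theta)\}$, and fix $M>0$. Call $\eta:\mathbb R\to\{\theta:A''(\theta)\le M\}$ *admissible* if it is injective and 1-Lipschitz. This is the clipping condition of Guha and Pati, with the Lipschitz constant used in their proofs. Such a function is monotone. After changing the sign of the design, we may take it to be increasing.

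Let $P_t$ be the law with natural parameter $\eta(t)$, and let $\mu(t)=A'(\eta(t))$ be the mean of $T$ under $P_t$. The function $\mu$ is increasing and $M$-Lipschitz. Given the rows $x_i^\top$ of the design $X$, the responses are independent with $y_i\sim P_{x_i^\top\beta^*}$, and we write $T_i=T(y_i)$. Adding the divergences in the two directions gives

$$
\mathcal D(P_{t'}\|P_t)\le\{\eta(t')-\eta(t)\}\{\mu(t')-\mu(t)\}\le|t'-t|\,|\mu(t')-\mu(t)|. \tag{2.1}
$$

### 2.1 The six families and their standard clipping

The *six families* are the Bernoulli, Poisson, negative binomial, exponential, Pareto and Laplace families, with nuisance parameters known. The *standard* clipping function is the one that Guha and Pati assign to each. It is $\eta_{\rm std}(t)=t$ for the Bernoulli family. For the other five it is

$$
\eta_{\rm std}(t)=\bar\theta-\log(1+e^{\bar\theta-t}),
$$

where $\bar\theta$ is a fixed point of the natural parameter space. We fix $M$ large enough that $\eta_{\rm std}$ is admissible.

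In each of the six families, $A'$ is bounded on $\{A''\le M\}$. Indeed, $0<A'<1$ in the first, $0<A'\le A''$ in the next two, and $A'-\sqrt{A''}$ is constant in the last three. Thus

$$
\sup_t|\mu(t)|\le C\quad\text{for every admissible }\eta. \tag{2.2}
$$

For the standard clipping, $\mu'=A''(\eta)\eta'$ is continuous and satisfies

$$
0<\mu'(t)\le C/(1+t^2). \tag{2.3}
$$

This is clear for the logistic function. In the other cases, $\eta'$ decays exponentially at $+\infty$, while $\eta(t)\le t$ and $A''(\theta)=O(\theta^{-2})$ as $\theta\to-\infty$.

### 2.2 Staircase clipping

Choose $\theta_0$ and $0<\varsigma\le1/2$ so that $A''\le M$ on $[\theta_0-6\varsigma,\theta_0+6\varsigma]$. Define

$$
\eta(t)=\theta_0+\varsigma\int_0^t\varphi(v)\,dv,\qquad
\varphi(t)=\frac1{1+t^2}+\sum_{j\ge0}w_j\mathbf 1\{2^j\le|t|<2^j+1\}.
$$

We use two choices of step heights:

- *Tuned staircase:* $w_j=(2^j/R)^{1/2}\,\mathbf 1\{2^j\le R\}$.
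- *Fixed staircase:* $w_j=(j+1)^{-2}$.

In both cases $0<\varphi\le2$ and $\int_0^\infty\varphi\le6$, so $\eta$ is admissible. Its range lies in a fixed compact interval, and hence $\mu'\asymp\varphi$.

In the six families, the standard clipping and both staircases satisfy

$$
\mu'\ge c\ \text{ on }[-1,1],\qquad
\mathbb E_{P_t}e^{v\{T-\mu(t)\}}\le e^{Cv^2}\ \text{ for }|v|\le c,\ t\in\mathbb R. \tag{2.4}
$$

The second property holds because $A''$ is bounded on a fixed neighbourhood of the range of $\eta$.

## 3 The sparsity favoring prior

Our lower bounds apply to every prior. For the contraction result we use the prior of Guha and Pati, a special case of that of Castillo et al. (2015). Draw a size $k\in\{0,\dots,d\}$ with probability proportional to $d^{-ak}$, and then a uniformly distributed support of that size. On the support, draw independent coefficients with density $(\lambda/2)e^{-\lambda|\cdot|}$. We denote this prior by $\Pi_{a,\lambda}$.

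## 4 Assumptions on the design and the coefficients

### 4.1 Designs and the minimax radius

The true coefficient vector belongs to

$$
\mathcal B(s,R)=\{\beta\in\mathbb R^d:\|\beta\|_0\le s,\ \|\beta\|_2\le R\}.
$$

A *design* is a fixed or random matrix in $[-1,1]^{n\times d}$. Its law does not depend on $\beta^*$, and it is drawn before any response is observed. Probabilities include the randomness of the design.

Let $\varepsilon_\eta=\varepsilon_\eta(n,d,s,R)$ be the infimum of all $\varepsilon$ for which some design and some, possibly randomized, estimator satisfy

$$
\sup_{\beta^*\in\mathcal B(s,R)}\mathbb P\big(\|\hat\beta-\beta^*\|_1>\varepsilon\big)\le1/4 .
$$

A draw from a posterior is a randomized estimator. A lower bound on $\varepsilon_\eta$ therefore bounds the uniform contraction radius of every posterior, on every design.

### 4.2 The identifiability and compatibility assumptions

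The assumptions IC (Model) and IC (Dimension) of Guha and Pati each require the divergence between the data laws at $\beta$ and $\beta+te_j$ to exceed a positive multiple of $t^2$, for all $t$ and at least one coordinate $j$. In the six families, (2.1) and (2.2) bound that divergence by $Cn|t|$. Neither assumption can therefore hold in these families, for any design or admissible clipping function. Our results do not contradict their contraction theorem, and we do not use it.

## 5 Optimal rates in $\ell_1$ norm

### 5.1 Lower bounds for every design

The effect of large coefficients is measured by

$$
\kappa=\kappa(R)=\frac{R}{\sup_t\{\mu(t+R)-\mu(t)\}} .
$$

**Theorem 1.** *Let $\eta$ be admissible in any one-parameter exponential family, and let $n\ge1$.*

*(a) With $c$ depending only on $M$,*

$$
\varepsilon_\eta\ge c\min\left\{R\sqrt s,\ s\sqrt{\frac{\kappa+(\kappa\wedge s)L}{n}}\right\}.
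$$

*(b) If $t^2\mu'(t)\le B$ for almost every $t$, then $\varepsilon_\eta\ge cR\sqrt{s/n}$, with $c$ depending only on $B$.*

*(c) If $\eta$ is fixed and $\mu$ is bounded, then $\inf_{n,d}\sqrt{n/R}\;\varepsilon_\eta(n,d,1,R)\to\infty$ as $R\to\infty$.*

In the Gaussian linear model $\kappa$ is constant, and (a) is the usual sparse lower bound. If $\kappa(R)$ is unbounded, no finite radius is valid for all coefficient sizes. In the six families, (2.2) gives $\kappa\ge cR$ uniformly over admissible clipping functions.

The idea behind (a) is that a bounded increasing mean can be steep only on a small part of the line. Large random coefficients spread the linear predictor over a range of length $R$, which divides the average information by $R$. The design can avoid these coefficients only by using rows that are about a factor $s$ sparser, and this divides the information by $s$. The better of the two options gives the factor $\kappa\wedge s$. Parts (b) and (c) come from estimating the length of $\beta^*$.

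### 5.2 Matching upper bounds

Define

$$
\Gamma_{\rm std}=R^2+s(R\wedge s)L,\qquad \Gamma_{\rm opt}=sR+s(R\wedge s)L .
$$

**Theorem 2.** *Consider one of the six families. Take either the standard clipping with $\Gamma=\Gamma_{\rm std}$, or the tuned staircase with $\Gamma=\Gamma_{\rm opt}$. For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. If $n\ge C\Gamma$, then some random design and some $s$-sparse estimator, both depending on $(s,R)$, satisfy*

$$
\sup_{\beta^*\in\mathcal B(s,R)}\mathbb P\Big(\|\hat\beta-\beta^*\|_2>C\sqrt{\Gamma/n}\Big)\le\alpha .
$$

The estimator uses three independent groups of rows. The first screens the support when $R>s$, the second estimates the line spanned by $\beta^*$, and the third estimates the position on that line. Treating these tasks separately keeps the factor $L$ out of the terms $R^2$ and $sR$.

Since $\|\hat\beta-\beta^*\|_1\le\sqrt{2s}\,\|\hat\beta-\beta^*\|_2$, Theorems 1 and 2 combine with (2.2) and (2.3) to give the following.

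**Corollary 1.** *In each of the six families,*

$$
\varepsilon_{\eta_{\rm std}}\asymp\sqrt{\frac{s\Gamma_{\rm std}}n}\ \text{ if }n\ge C\Gamma_{\rm std},\qquad
\inf_{\eta\ \rm admissible}\varepsilon_\eta\asymp\sqrt{\frac{s\Gamma_{\rm opt}}n}\ \text{ if }n\ge C\Gamma_{\rm opt}.
$$

The two theorems also give necessary and sufficient growth conditions. In either case, the radius tends to zero if and only if $s\Gamma=o(n)$. When $sL=o(n)$, the Gaussian order $s\sqrt{L/n}$ is retained if and only if $\Gamma=O(sL)$. If $s\to\infty$, this forces $R$ to stay bounded, whatever the clipping function. If $s$ is bounded, it allows $R=O(\sqrt{\log d})$ with the standard clipping and $R=O(\log d)$ with the best one.

### 5.3 Adaptive posterior contraction

**Theorem 3.** *Consider one of the six families, with independent covariates uniform on $[-1,1]$. Put $G=R$ for the tuned staircase and $G=R\log^4(eR)$ for the fixed staircase. Let $d>n$, let $a\ge5$ be a constant, and let $d^{-1}\le\lambda\le n^{-1}\log d$. There is a constant $C$ such that, if $n\ge CsG\log d$, then*

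$$
\sup_{\beta^*\in\mathcal B(s,R)}\mathbb E\,\Pi_{a,\lambda}\left(\|\beta-\beta^*\|_1>Cs\sqrt{\frac{G\log d}{n}}\ \Big|\ X,y\right)\le\frac Cd .
$$

With the tuned staircase, this radius is optimal up to a constant when $R\le s\le\sqrt d$, and up to a factor $\sqrt{\log d}$ otherwise. With the fixed staircase, neither the model, the design nor the prior uses $s$ or $R$, at the cost of a further factor $\log^2(eR)$.

## 6 Conclusion

In the six families, clipping cannot remove the growth condition on the coefficients. We have identified the order of the error that remains, for the standard clipping functions and for the best ones.

The lower bounds cover fixed and random designs alike. The upper bounds use random designs, and we make no claim about the running time of the estimators. We have not shown that a posterior attains the rate of Theorem 2 under the standard clipping. Sequentially chosen designs, and sharp rates for $n$ below $C\Gamma$, are also left open.

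## A Proof of Theorem 1

All three parts use the following form of Fano's argument. Let $\gamma$ and $\Delta$ be independent random vectors, independent of the design, with $\gamma+\Delta\in\mathcal B(s,R)$. Suppose that every open $\ell_1$ ball of radius $r$ contains $\Delta$ with probability at most $p\le1/2$. Suppose also that

$$
\mathbb E\,\mathcal D\big(P_{x^\top(\gamma+\Delta)}\|P_{x^\top\gamma}\big)\le I\quad\text{for all }x\in[-1,1]^d .
$$

Then, for an absolute constant $c_*>0$,

$$
nI\le c_*\log(1/p)\quad\Longrightarrow\quad\varepsilon_\eta\ge r. \tag{A.1}
$$

To see this, suppose that $\varepsilon_\eta<r$. For some design and estimator, the event $\|\hat\beta-\gamma-\Delta\|_1<r$ has probability at least $3/4$ when the responses are generated from $\gamma+\Delta$. When they are generated from $\gamma$, the vector $\Delta$ is independent of $\hat\beta-\gamma$, and the event has probability at most $p$. The divergence between the two joint laws is at most $nI$. By data processing,

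$$
nI\ge\tfrac34\log\frac{3}{4p}+\tfrac14\log\frac1{4(1-p)} .
$$

The right side divided by $\log(1/p)$ is positive and continuous on $(0,1/2]$, and tends to $3/4$ at zero. Taking $c_*$ below its infimum proves (A.1).

**Part (a), first term.** Let the first $s$ coordinates of $\gamma$ be independent and uniform on $[-R/(2\sqrt s),R/(2\sqrt s)]$. Let those of $\Delta$ be independent fair signs multiplied by $h\le R/(2\sqrt s)$. All other coordinates are zero.

With $N=\sum_{j\le s}x_j^2\le s$, we have $\mathbb E(x^\top\Delta)^2=h^2N$. By Lemma 1, we may take $I=5h^2s/\kappa$.

If $\Delta$ lies in an open ball of radius $r=sh/4$, then fewer than $s/4$ of its signs differ from those of the centre. By symmetry and Hoeffding's inequality, we may take $p=\min(1/2,e^{-s/8})$. Thus (A.1) applies with $h=c\min(R/\sqrt s,\sqrt{\kappa/n})$, and

$$
\varepsilon_\eta\ge c\min\{R\sqrt s,\ s\sqrt{\kappa/n}\}. \tag{A.2}
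$$

**Part (a), second term.** Put $k=\max(1,\lfloor s/2\rfloor)\ge s/3$. Form $k$ disjoint blocks of $m=\lfloor d/k\rfloor\ge2$ coordinates. Independently in each block, let $\Delta$ have one non-zero entry $\pm h$, with uniform position and sign, where $h\le R/(2\sqrt k)$.

If $s=1$, put $\gamma=0$. Otherwise, let $\gamma$ also have one non-zero entry per block, at an independent uniform position, with a value uniform on $[-R/(2\sqrt k),R/(2\sqrt k)]$. In both cases $\gamma+\Delta\in\mathcal B(s,R)$.

Fix $x$ and suppose that $s\ge2$. Let $N$ be the sum of $x_j^2$ over the positions chosen for $\gamma$, and put $\nu=\mathbb EN\le k$. The positions of $\gamma$ and $\Delta$ have the same law, so $\mathbb E(x^\top\Delta)^2=h^2\nu$. We may assume that $\nu>0$.

The variable $N$ is a sum of independent variables in $[0,1]$. Its variance is at most $\nu$, so $\mathbb P(N<\nu/2)\le4/\nu$. Apply Lemma 1 conditionally on $\Delta$ and on the positions of $\gamma$. The expected divergence is at most

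$$
h^2\nu\left(\frac{4M}{\nu}+\frac5\kappa\sqrt{\frac{2k}{\nu}}\right)\le h^2\left(4M+\frac{8k}{\kappa}\right)\le\frac{Ch^2s}{\kappa\wedge s}=:I .
$$

For $s=1$ the same bound holds, since the divergence is at most $Mh^2$.

The $2m$ possible values of $\Delta$ on a block are at mutual $\ell_1$ distance $2h$. At most one of them is at distance less than $h$ from a given centre. If $\Delta$ lies in an open ball of radius $r=kh/4$, it must take this value in more than $3k/4$ blocks. That event has probability at most $1/3$ by Markov's inequality. By a union bound, its probability is also at most $2^k(2m)^{-3k/4}\le(2m)^{-k/4}$.

Since $2m\ge\max(4,d/s)$, we may take $\log(1/p)\ge csL$. Now (A.1) applies with $h=c\min\{R/\sqrt s,\sqrt{(\kappa\wedge s)L/n}\}$. Together with (A.2), this proves (a).

**Part (b).** Let $\gamma$ have $s$ non-zero entries, all equal to $R/(2\sqrt s)$. Let $\Delta=\pm h\gamma$ with a fair sign, where $h\le1/2$. For $t=x^\top\gamma\ne0$, we have $\mu'\le4B/t^2$ almost everywhere between $t$ and $(1\pm h)t$. By (2.1), we may take $I=4Bh^2$. Apply (A.1) with $p=1/2$, $r=hR\sqrt s/2$ and $h=c/\sqrt n$.

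**Part (c).** Define

$$
q(R)=\sup_{|x|\le1}|x|\,|\mu(xR)-\mu(xR/4)| .
$$

Then $q(R)\to0$. For $|x|\le R^{-1/2}$ this follows from the boundedness of $\mu$, and for the remaining $x$ from its finite limits at $\pm\infty$.

Let $\gamma=Ue_1$ with $U$ uniform on $[R/2,3R/4]$. Let $\Delta=\pm he_1$ with a fair sign, where $h\le R/4$. Monotonicity gives

$$
\mathbb E\,|\mu(x_1(U\pm h))-\mu(x_1U)|\le\frac{4h}R\,|\mu(x_1R)-\mu(x_1R/4)| .
$$

By (2.1), we may take $I=4h^2q(R)/R$. With $p=1/2$ and $r=h$, (A.1) yields $\varepsilon_\eta\ge c\min\{R,\sqrt{R/(nq(R))}\}$. Hence $\sqrt{n/R}\,\varepsilon_\eta\ge c\min\{\sqrt R,\,q(R)^{-1/2}\}$, which tends to infinity. ∎

## B Proof of Theorem 2

Put $h=\sqrt{\Gamma/n}$, and use three independent groups of $m=\lfloor n/3\rfloor$ independent rows. We choose large constants $C_1$, $C_2\ge C_1+1$ and $C_3\ge C_2$, in this order. We then take the constant of the theorem large enough that $C_3h<1$. Unnumbered constants below do not depend on $C_1,C_2,C_3$. Each step is analysed conditionally on the success of the earlier steps.

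We write $\xi$ for a vector uniform on $[-1,1]^d$. The distances $\rho,\rho_u$ and the indicator $\chi$ are defined in (D.2).

**Step 1: the support.** If $R\le s$, let $\mathcal S$ consist of all $s$-subsets of $\{1,\dots,d\}$ and go to Step 2.

If $R>s$, let the entries in the first group be independent. Each equals $1$ or $-1$ with probability $1/(4s)$ apiece, and is zero otherwise. Put $Z_j=(s/m)\sum_ix_{ij}T_i$. Let $\hat S$ index the $s$ largest values of $|Z_j|$, and put $\mathcal S=\{\hat S\}$.

The variable $W_j=\sum_{l\ne j}x_{1l}\beta_l^*$ vanishes with probability at least $1/2$, and

$$
\mathbb EZ_j=\tfrac14\,\mathbb E\{\mu(W_j+\beta_j^*)-\mu(W_j-\beta_j^*)\}.
$$

Thus $\mathbb EZ_j=0$ when $\beta_j^*=0$. In general, monotonicity and (2.4) give $|\mathbb EZ_j|\ge c(|\beta_j^*|\wedge1)$.

Let $\zeta_j=Z_j-\mathbb EZ_j$. By (2.2) and (2.4), $\mathbb E|x_{ij}T_i|^q\le q!\,C^q/s$ for integers $q\ge2$. Bernstein's inequality gives

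$$
\mathbb P\big\{|\zeta_j|>C(\sqrt{st/n}+st/n)\big\}\le2e^{-t},\qquad t>0 .
$$

As $n\ge sL$, it follows that $\mathbb P(|\zeta_j|>vb)\le2e^{-vL}$ for $v\ge1$, where $b=C\sqrt{sL/n}$. Integrating gives $\mathbb E(\zeta_j^2-b^2)_+\le Cb^2e^{-L}$. Since $de^{-L}\le s$,

$$
\mathbb E\max_{|S|\le2s}\sum_{j\in S}\zeta_j^2\le2sb^2+Cdb^2e^{-L}\le\frac{Cs^2L}n\le Ch^2 .
$$

Pair each true coordinate $j\notin\hat S$ with a distinct null coordinate $j'\in\hat S$. Then $|Z_j|\le|Z_{j'}|=|\zeta_{j'}|$, so $|\mathbb EZ_j|\le|\zeta_j|+|\zeta_{j'}|$. By Markov's inequality, with probability at least $1-\alpha/3$,

$$
\sum_{j\notin\hat S}(|\beta_j^*|\wedge1)^2\le C_1^2h^2<1 .
$$

No term of this sum equals one, so the truncation can be dropped. Hence $\|\beta^*_{\hat S^c}\|_2\le C_1h$.

**Step 2: the line.** Each row in the second group is distributed as $\xi$ or as $\xi/R$, with equal probabilities. The squared $L_2$ distance of the regression function at $\beta$ from the true one is

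$$
D(\beta)=\tfrac12\rho^2(\beta,\beta^*)+\tfrac12\rho^2(\beta/R,\beta^*/R).
$$

For each $S\in\mathcal S$, take a maximal $h$-separated subset of the Euclidean ball of radius $R$ in $\mathbb R^S$. Let $\mathcal N$ be the union of these sets. For $\beta\in\mathcal N$, put $u(\beta)=\beta/\|\beta\|_2$, with $u(0)=e_1$. Let $\tilde\beta$ minimize $\sum_i\{T_i-\mu(x_i^\top\beta)\}^2$ over $\mathcal N$.

Some $\beta_0\in\mathcal N$ is within $(C_1+1)h$ of $\beta^*$. Call $\beta\in\mathcal N$ *bad* if $\beta^*$ is at distance more than $C_2h$ from the line $\mathbb Ru(\beta)$. Parts (a) and (b) of Lemma 3 give

$$
D(\beta_0)\le\frac{CC_1^2h^2}{1+\|\beta^*\|_2},\qquad
D(\beta)\ge\frac{cC_2^2h^2}{1+\|\beta^*\|_2}\quad\text{for bad }\beta .
$$

For any given integer $k_0$, a large enough $C_2$ therefore ensures that

$$
D(\beta)\ge\max\{4D(\beta_0),\ k_0h^2/R\}\quad\text{for every bad }\beta. \tag{B.1}
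$$

For $k\ge1$, let $N_k$ be the number of $\beta\in\mathcal N$ with $D(\beta)\le kh^2/R$. We use two facts to bound it. First, $\psi(y)\le Ckh^2$ implies $y\le Ckh$. Second, comparison of volumes shows that a ball of radius $Ckh$ contains at most $|\mathcal S|(Ck)^s$ points of $\mathcal N$.

- For the tuned staircase, (D.3) shows that each point counted by $N_k$ is within $Ckh$ of $\beta^*$. Hence $N_k\le|\mathcal S|(Ck)^s$.
- For the standard clipping, Lemma 3(b) shows that each such point is within $Ckh$ of a fixed line through $0$ and $\beta^*$. By Lemma 3(c), it is also within $C\sqrt{kR}\,h$ of $\beta^*$. This region is covered by $C\sqrt R$ balls of radius $Ckh$. Hence $N_k\le C\sqrt R\,|\mathcal S|(Ck)^s$.

In both cases $\Gamma/R\ge\max(s,\log|\mathcal S|)$, and in the second case $\Gamma/R\ge R$. Consequently $\log N_k\le C(\Gamma/R)\log(k+1)$.

Group the bad points by the integer part of $RD(\beta)/h^2$, and compare each with $\beta_0$. By (B.1) and Lemma 2,

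$$
\mathbb P(\tilde\beta\text{ is bad})\le\sum_{k\ge k_0}\exp\Big[\frac\Gamma R\{C\log(k+2)-ck\}\Big]\le\frac\alpha3
$$

when $k_0$ is large. Outside this event, put $u=u(\tilde\beta)$ and $r^*=u^\top\beta^*\in[-R,R]$. Then

$$
\|\beta^*-r^*u\|_2\le C_2h. \tag{B.2}
$$

**Step 3: the position on the line.** For the tuned staircase, use rows $x=\xi$, and put $H=R$ and $J=J(r^*)$ as in Lemma 4. For the standard clipping, use rows $x=\xi/R$, and put $H=R^2$ and $J=R^{-2}$. In both cases $\Gamma\ge H$. Define

$$
f_r=\chi(\xi^\top u)\,\mu(rx^\top u),\qquad f^*=\chi(\xi^\top u)\,\mu(x^\top\beta^*).
$$

Fit $f_r$ to the responses $\chi(\xi_i^\top u)T_i$ by least squares over $r\in h\mathbb Z\cap[-R,R]$, and call the minimizer $\hat r$. Let $r_0$ be a grid point within $h$ of $r^*$. Writing $\|\cdot\|$ for the $L_2$ norm under the law of a row, we have

$$
\max\{\|f^*-f_{r^*}\|^2,\ \|f_{r_0}-f_{r^*}\|^2\}\le CC_2^2Jh^2=:\epsilon^2, \tag{B.3}
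$$

$$
\|f_r-f_{r^*}\|^2\ge c\max\big\{J(|r-r^*|\wedge1)^2,\ \psi(|r-r^*|)/H\big\},\qquad|r|\le R. \tag{B.4}
$$

For the staircase, (B.3) follows from (B.2) and Lemma 4(b). The two bounds in (B.4) follow from Lemma 4(a), applied first at $r^*$ and then at whichever of $r,r^*$ has larger absolute value. For the standard clipping, (B.3) follows from (B.2) and the Lipschitz property of $\mu$. In that case (2.4) and (D.1) give $\|f_r-f_{r^*}\|\ge c|r-r^*|/R$, which implies (B.4).

Take $C_3$ to be a large integer. If $|r-r^*|\ge C_3h$, then (B.4) gives $\|f_r-f_{r^*}\|\ge5\epsilon$, and so

$$
\|f_r-f^*\|\ge\tfrac45\|f_r-f_{r^*}\|\ge4\epsilon\ge2\|f_{r_0}-f^*\| .
$$

At most two grid points satisfy $kh\le|r-r^*|<(k+1)h$, and $\psi(kh)\ge kh^2$ for $k\ge1$. Lemma 2 and (B.4) yield

$$
\mathbb P(|\hat r-r^*|\ge C_3h)\le2\sum_{k\ge C_3}e^{-ck\Gamma/H}\le\alpha/3 .
$$

The estimator $\hat\beta=\hat ru$ is $s$-sparse. With probability at least $1-\alpha$, it is within $(C_2+C_3)h$ of $\beta^*$. ∎

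## C Proof of Theorem 3

Write $\Pi=\Pi_{a,\lambda}$, and let $\Lambda(\beta)$ be the log-likelihood ratio of $\beta$ against $\beta^*$. The hypotheses allow us to assume that $d$ is large, that $s\log d\le n$, that $\lambda\le1$ and that $\lambda\|\beta^*\|_1\le1$.

The function $\Lambda$ is Lipschitz in $\ell_1$ with constant $W=\sum_i(|T_i|+\sup|\mu|)$, and $\mathbb EW\le Cn$. Let $\Pi'=\Pi_{1,d^{-3}}$. Since $\mathbb Ee^{\Lambda(\beta)}=1$, Markov's inequality shows that the event

$$
\Omega=\Big\{W\le d^2,\ \int e^\Lambda\,d\Pi'\le d\Big\}
$$

has probability at least $1-C/d$.

Let $U(\beta)$ be the set of vectors that have the same support as $\beta$ and are within $d^{-3}$ of it in every coordinate. On $\Omega$, we have $|\Lambda-\Lambda(\beta)|\le1$ throughout $U(\beta)$. For any $a'\ge1$ and $0<\lambda'\le1$, the definition of the prior gives

$$
\Pi_{a',\lambda'}(U(\beta))\ge\tfrac12\big(\lambda'd^{-a'-4}\big)^{\|\beta\|_0}e^{-\lambda'\|\beta\|_1-1}.
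$$

Apply this to $\Pi$ at $\beta^*$, and to $\Pi'$ at a general $\beta$. On $\Omega$, we obtain

$$
\int e^\Lambda\,d\Pi\ge d^{-(a+6)s},\qquad e^{\Lambda(\beta)}\le d^{\,8\|\beta\|_0+2}\ \text{ whenever }\|\beta\|_1\le d^3. \tag{C.1}
$$

The Hellinger affinity between natural parameters $\theta$ and $\theta'$ is $\exp[A\{(\theta+\theta')/2\}-\{A(\theta)+A(\theta')\}/2]$. On the compact interval containing the range of a staircase we have $A''\asymp1$. The affinity is therefore at most $1-c\{A'(\theta)-A'(\theta')\}^2$ there. Averaging over independent rows gives, for a constant $c_1>0$,

$$
\mathbb Ee^{\Lambda(\beta)/2}\le e^{-c_1n\rho^2(\beta,\beta^*)}. \tag{C.2}
$$

An exponential Markov bound gives $\Pi(\|\beta\|_1>d^3)\le2^de^{-d^2/2}$. Since $d^{(a+6)s}\le e^{(a+6)d}$, this region contributes at most $C/d$ to the expected posterior mass on $\Omega$. On its complement, write $e^\Lambda=e^{\Lambda/2}e^{\Lambda/2}$ and bound one factor by (C.1). Then (C.2) gives, for any measurable set $E$,

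$$
\mathbb E\,\Pi(E\mid X,y)\le\frac Cd+d^{(a+6)s+1}\int_Ed^{\,4\|\beta\|_0}e^{-c_1n\rho^2(\beta,\beta^*)}\,d\Pi(\beta).
$$

For $E_1=\{\|\beta\|_0>13s\}$, the integral is at most $2d^{-(a-4)(13s+1)}$. For $E_2=\{c_1n\rho^2(\beta,\beta^*)>(a+8)s\log d\}$, it is at most $2d^{-(a+8)s}$. As $a\ge5$, both sets have expected posterior mass at most $C/d$.

Finally, apply Lemma 4(a) with $ru=\beta^*$, noting that $J(r)\ge c/G$. Outside $E_1\cup E_2$,

$$
\|\beta-\beta^*\|_2^2\wedge1\le CG\rho^2(\beta,\beta^*)\le CsG\log d/n .
$$

The right side is less than one under the sample size condition, so the truncation can be dropped. Since $\beta-\beta^*$ has at most $14s$ non-zero entries, the Cauchy–Schwarz inequality completes the proof. ∎

## D Auxiliary results

Lemma 1 bounds the information left after averaging over large coefficients. Lemma 2 compares two least squares fits. Lemmas 3 and 4 relate distances between regression functions to distances between coefficients.

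We use two facts from Lovász and Vempala (2007, Lemma 5.5 and Theorem 5.14). A log-concave density on the line is at most the reciprocal of its standard deviation. An isotropic log-concave density on the plane is bounded above by an absolute constant, and is bounded below by a positive absolute constant on the centred disc of radius $1/9$.

**Lemma 1.** *Let $\eta$ be admissible. Let $\gamma$ have independent coordinates, uniform on $[-R/(2\sqrt k),R/(2\sqrt k)]$, on a set $S$ of size $k$, and let it vanish elsewhere. For $x\in[-1,1]^d$, put $N=\sum_{j\in S}x_j^2$. Then, for every real $b$,*

$$
\mathbb E\,\mathcal D(P_{x^\top\gamma+b}\|P_{x^\top\gamma})\le b^2\min\{M,\ 5\kappa^{-1}\sqrt{k/N}\}.
$$

*Proof.* The bound $Mb^2$ follows from (2.1). If $N>0$, then $x^\top\gamma$ has a log-concave density $f$ with $\sup f\le2\sqrt{3k/N}/R$.

The superlevel sets of $f$ are intervals. On an interval of length $\ell$, the function $\mu$ increases by at most $(1+\ell/R)R/\kappa$. Integrating over the levels gives, for every $v$,

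$$
\int f(t)\mu'(t+v)\,dt\le\frac{R\sup f+1}{\kappa}\le\frac5\kappa\sqrt{\frac kN}.
$$

Integrate over $v$ between $0$ and $b$, and apply (2.1). ∎

**Lemma 2.** *Let $(x_i,Y_i)$, $i\le m$, be independent and identically distributed, with regression function $f^*$. Suppose that $\mathbb E[e^{v\{Y-f^*(x)\}}\mid x]\le e^{Cv^2}$ for $|v|\le c$. Let $f,f_0,f^*$ be bounded by $C$, with $\|f-f^*\|\ge2\|f_0-f^*\|$ in $L_2$. Then*

$$
\mathbb P\Big[\sum_i\{Y_i-f(x_i)\}^2\le\sum_i\{Y_i-f_0(x_i)\}^2\Big]\le e^{-cm\|f-f^*\|^2}.
$$

*Proof.* Put $g=f-f^*$ and $g_0=f_0-f^*$. The difference of the losses is

$$
Z=(Y-f_0)^2-(Y-f)^2=2(Y-f^*)(g-g_0)-g^2+g_0^2 .
$$

For small $v>0$, the moment bound and boundedness give

$$
\mathbb E(e^{vZ}\mid x)\le1-v(g^2-g_0^2)+Cv^2(g^2+g_0^2).
$$

Since $\|g_0\|^2\le\|g\|^2/4$, a small constant $v$ yields $\mathbb Ee^{vZ}\le e^{-v\|g\|^2/2}$. Independence and Markov's inequality finish the proof. ∎

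For the last two lemmas we work in one of the six families. Let $\xi$ be uniform on $[-1,1]^d$, and put $\tau=1/32$. For orthonormal $u,v$, the vector $z=(\xi^\top u,\xi^\top v)$ has a log-concave density $f$, and $\sqrt3\,z$ is isotropic. We have

$$
c\,\mathbf 1\{z\in[-\tau,\tau]^2\}\le f(z)\le Ce^{-c\|z\|_2}. \tag{D.1}
$$

Only the decay needs comment. Let $c_0$ be the lower bound on the square. The convex set $\{f\ge c_0/2\}$ contains the square and has area at most $2/c_0$, so it lies in a centred disc of fixed radius. Outside that disc $f\le f(0)/2$, and log-concavity along rays gives exponential decay.

Let $\chi$ be the indicator of $[\tau/8,\tau]$. For a unit vector $u$, define

$$
\begin{aligned}
\rho^2(\beta,\beta')&=\mathbb E\{\mu(\xi^\top\beta)-\mu(\xi^\top\beta')\}^2,\\
\rho_u^2(\beta,\beta')&=\mathbb E\big[\chi(\xi^\top u)\{\mu(\xi^\top\beta)-\mu(\xi^\top\beta')\}^2\big].
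\end{aligned} \tag{D.2}
$$

Clearly $\rho_u\le\rho$.

**Lemma 3.** *The following hold for the standard clipping and both staircases.*

*(a) If $\|\beta-\beta'\|_2\le1$, then $\rho^2(\beta,\beta')\le C\|\beta-\beta'\|_2^2/(1+\|\beta\|_2)$.*

*(b) If $\beta'\in\mathbb Ru$ for a unit vector $u$, and $\delta$ is the distance from $\beta$ to $\mathbb Ru$, then $\rho^2(\beta,\beta')\ge c\,\psi(\delta)/(1+\|\beta\|_2)$.*

*(c) If $\|\beta\|_2,\|\beta'\|_2\le1$, then $\rho(\beta,\beta')\ge c\|\beta-\beta'\|_2$.*

*Proof.* (a) Put $\Delta=\beta'-\beta$, and write a point of the segment between the two vectors as $ru$, with $u$ a unit vector and $r\ge(\|\beta\|_2-1)_+$. Apply (D.1) in a plane containing $u$ and $\Delta$. Since $\mu'\le M$, and $\int(\mu')^2\le C$ by (2.2),

$$
\mathbb E\big[\mu'(r\xi^\top u)^2(\xi^\top\Delta)^2\big]\le C\|\Delta\|_2^2\int\mu'(rz_1)^2e^{-c|z_1|}\,dz_1\le\frac{C\|\Delta\|_2^2}{1+r}.
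$$

Integrate along the segment and use Jensen's inequality.

(b) Write $\beta=ru+\delta v$ with $u,v$ orthonormal. Fix $z_1$ with

$$
|z_1|\le\frac{\tau(\delta\vee1)}{2(1+\|\beta\|_2)} .
$$

Then $|z_1|\le\tau$ and $|rz_1|\le\tau(\delta\vee1)/2$. Consider the interval with endpoints $rz_1\pm3\tau\delta/4$. If $\delta\le1$, it lies in $[-1,1]$. If $\delta>1$, it contains $[-\tau/4,\tau/4]$. By (2.4), $\mu$ increases by at least $c(\delta\wedge1)$ across it.

The value $\mu(\xi^\top\beta')$ depends on $z_1$ alone. It must therefore differ from $\mu(rz_1+\delta z_2)$ by at least $c(\delta\wedge1)/2$, either for all $z_2\in[3\tau/4,\tau]$ or for all $z_2\in[-\tau,-3\tau/4]$. Integrating with (D.1) gives

$$
\rho^2(\beta,\beta')\ge\frac{c(\delta\wedge1)^2(\delta\vee1)}{1+\|\beta\|_2}=\frac{c\,\psi(\delta)}{1+\|\beta\|_2}.
$$

(c) Work in a plane containing both vectors. On the square in (D.1), both linear predictors lie in $[-1,1]$, where $\mu'\ge c$. Integrate the square of their difference. ∎

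**Lemma 4.** *Let $u$ be a unit vector and $|r|\le R$. Define*

$$
J(r)=\begin{cases}(1+|r|)^{-4}+R^{-1}&\text{for the tuned staircase},\\ (1+|r|)^{-1}\log^{-4}(2+|r|)&\text{for the fixed staircase}.\end{cases}
$$

*(a) For either staircase and every $\Delta\in\mathbb R^d$,*

$$
\rho_u^2(ru,ru+\Delta)\ge cJ(r)\,\psi\big(\|\Delta\|_2\wedge(2+2|r|)\big).
$$

*(b) For the tuned staircase and $\|\Delta\|_2\le1$, we have $\rho_u^2(ru,ru+\Delta)\le CJ(r)\|\Delta\|_2^2$.*

*In particular, for the tuned staircase and $\|\beta\|_2,\|\beta'\|_2\le R$,*

$$
\rho^2(\beta,\beta')\ge c\,\psi(\|\beta-\beta'\|_2)/R. \tag{D.3}
$$

*Proof.* We use only that $\mu'\asymp\varphi$. As $\varphi$ is even, we may assume that $r\ge0$. Put

$$
Q(b)=\int_{\tau/8}^\tau\{\mu(rz+b)-\mu(rz)\}^2\,dz .
$$

Write $\Delta=\delta_1u+\delta_2v$ with $u,v$ orthonormal, choosing the sign of $v$ so that $\delta_1\delta_2\ge0$.

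(a) Let $b=(\tau/8)\{\|\Delta\|_2\wedge(2+2r)\}$, so that $b\le\tau(1+r)/4$. On $[\tau/8,\tau]^2$, the variable $\xi^\top\Delta=\delta_1z_1+\delta_2z_2$ has constant sign and absolute value at least $b$. By monotonicity and (D.1), it suffices to prove that $Q(\pm b)\ge cJ(r)\psi(b)$.

The term $(1+t^2)^{-1}$ of $\varphi$ gives

$$
Q(\pm b)\ge cb^2(1+r)^{-4}\ge c\,\psi(b)(1+r)^{-4}. \tag{D.4}
$$

This settles the case $r<8/\tau$. For $r\ge8/\tau$, choose $j$ with $\tau r/4<2^j\le\tau r/2$. Let $t_j=2^j+1/2$ be the midpoint of the $j$th step.

For $t\in[t_j-(b\vee1)/2,\,t_j]$, the interval $[t,t+b]$ overlaps that step in length at least $(b\wedge1)/2$. The same holds for $[t-b,t]$ when $t\in[t_j,\,t_j+(b\vee1)/2]$. Both ranges of $t$ lie in $[\tau r/8,\tau r]$, because $(b\vee1)/2\le\tau r/8+1/2$. Substituting $t=rz$ gives

$$
Q(\pm b)\ge\frac{cw_j^2(b\wedge1)^2(b\vee1)}r=\frac{cw_j^2}r\,\psi(b).
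$$

For the tuned staircase, $w_j^2/r\ge\tau/(4R)$, and we combine this with (D.4). For the fixed staircase, $w_j^2/r\ge cJ(r)$. This proves (a). Taking $ru$ to be the longer of $\beta$ and $\beta'$ gives (D.3).

(b) We first show that, for all real $b$,

$$
Q(b)\le CJ(r)\,b^2(1+|b|)^4. \tag{D.5}
$$

If $r\le1$ or $|b|\ge\tau r/16$, then $1+r\le C(1+|b|)$, and (D.5) follows from $Q(b)\le M^2b^2$. Otherwise, the Cauchy–Schwarz inequality and Fubini's theorem give

$$
Q(b)\le\frac{b^2}r\int_{\tau r/16}^{r}\mu'(t)^2\,dt\le\frac{Cb^2}r\Big(r^{-3}+\sum_{j\ge0:\,2^j\le r}\frac{2^j}R\Big)\le CJ(r)b^2 .
$$

This proves (D.5).

When $\chi(z_1)=1$, we have $|\xi^\top\Delta|\le b(z_2):=\|\Delta\|_2(1+|z_2|)$. Monotonicity, (D.1) and (D.5) now give

$$
\rho_u^2(ru,ru+\Delta)\le C\int e^{-c|z_2|}\{Q(b(z_2))+Q(-b(z_2))\}\,dz_2\le CJ(r)\|\Delta\|_2^2 .
$$

∎
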